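\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Holm--Bonferroni Test in Pattern Discovery:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the patterns found by a data mining algorithm are tested for
significance, the family of hypotheses is itself random. Hanhij\"arvi,
Puolam\"aki and Garriga stated that the Holm--Bonferroni test still
controls the family-wise error rate (FWER) in the strong sense,
provided that the algorithm has the so-called minP-property under the
complete null hypothesis. We show that this statement, read literally,
is false: the FWER can be arbitrarily close to one. It becomes true
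when the minP-property is required of the null patterns, which is how
the original argument uses it, and it then follows from a single
deterministic inequality. We also give a sharp bound on the FWER under
the original assumption, when the null patterns behave as they do in
randomized data. On Gaussian data, one of the original test algorithms
has FWER above $0.12$ at the nominal level $0.05$.
\end{abstract}

\section{Introduction}

The subject of this paper is the risk of reporting a mined pattern as
significant when it is due to chance. The usual safeguard is
randomization: one mines many datasets drawn from a null distribution
and compares their patterns with those of the real data. Since many
patterns are compared at once, the resulting $p$-values have to be
corrected.

For a family of hypotheses fixed in advance, Holm's correction
\cite{Holm79} is valid under any dependence. In data mining that family
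would have to contain every pattern that might have been output. With
100 attributes there are $2^{100}$ itemsets, and few findings survive a
correction of that size.

Hanhij\"arvi, Puolam\"aki and Garriga \cite{HPG09} proposed to correct
only for the patterns actually output. Their main result,
\cite[Theorem~1]{HPG09}, says that this controls the family-wise error
rate (FWER) if the algorithm has the \emph{minP-property}. Their
abstract and their proof make clear that strong control is meant, that
is, control also in the presence of genuine patterns.

Our aim was a simpler proof of that theorem. No proof of the literal
statement can be given, because it is false. The minP-property is a
condition on fully randomized data, whereas the original proof applies
it to the null patterns of the real data. Our contributions are a
counterexample to the literal statement; a proof, by one inequality, of
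the full conclusion from the assumption as the original proof uses it;
and a sharp bound for the assumption as it was written. The counting
step in our proof is Holm's. The proof is shorter than that of
\cite{HPG09}, and needs no induction, closure principle or change of
distribution, but we do not claim that it improves on the textbook
argument for a fixed family.

Section~\ref{sec:problem} sets up the problem and
Section~\ref{sec:main} states the results. Their proofs are in
Section~\ref{sec:theory}; for the main theorem it is enough to read the
first lines of Section~\ref{sec:validity}. Earlier work is discussed in
Section~\ref{sec:related}, a Gaussian example is computed in
Section~\ref{sec:synthetic}, and Section~\ref{sec:conclusion}
concludes.

\section{Formal problem statement}
\label{sec:problem}

We use the framework of \cite{HPG09}. A \emph{data mining algorithm}
$A$ maps a dataset $D$ to a finite nonempty subset $A(D)$ of a universe
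$\mathcal P$ of patterns. A real \emph{test statistic} $f(x,D)$ scores
the pattern $x$, with high scores counting as evidence against the
null. Throughout, $D'$ is a dataset with the \emph{null distribution}
$\Pi_0$, while the observed dataset $D$ may have any distribution.

The output splits as $A(D)=P_0\cup P_1$ into the \emph{null patterns}
$P_0$, whose null hypotheses are true, and the remaining patterns
$P_1$. Usually $P_0=A(D)\cap T$ for a fixed unknown set
$T\subseteq\mathcal P$. Our counterexamples follow this convention, and
our positive results allow any random subset $P_0$ of $A(D)$. Let $V$
count the null patterns declared significant. The FWER is $\Pr(V>0)$.

\begin{problem}
Suppose that the Holm--Bonferroni test of level $\alpha\in(0,1)$ is
applied to the patterns in $A(D)$ only. When is the FWER at most
$\alpha$?
\end{problem}

\begin{example}
\label{ex:top}
In one of the synthetic settings of \cite{HPG09}, a dataset is a vector
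in $\mathbb R^{100}$, the patterns are its coordinates, $f(x,D)=D_x$,
and $\Pi_0$ is standard Gaussian. The algorithm $\max_{10}$ outputs the
ten largest coordinates. The set $T$ consists of the coordinates whose
mean is zero.
\end{example}

\section{Main contribution: When the test is valid}
\label{sec:main}

This section describes the test and states the results, leaving the
proofs for later. As in \cite[Section~4]{HPG09}, we neglect the Monte
Carlo error, so the two empirical $p$-values of that paper are replaced
by their limits as the number of randomized datasets grows.

\begin{definition}[Sample-based and pool-based $p$-values]
\label{def:p}
Let $N(s)$ be the number of $y\in A(D')$ with $f(y,D')\ge s$. The
$p$-value of $x$ is $p_D(x)=G(f(x,D))$, where $G$ is one of the
nonincreasing functions
\[
G^{sample}(s)=E\,\frac{N(s)}{|A(D')|},\qquad
G^{pool}(s)=\frac{E\,N(s)}{E\,|A(D')|}.
\]
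For the second we assume $E|A(D')|<\infty$.
\end{definition}

List the $m=|A(D)|$ output patterns as $x_1,\dots,x_m$, with $p$-values
$p_1\le\dots\le p_m$ and ties in any order. The Holm--Bonferroni
adjusted $p$-values are
\[
\tilde p^H_j=\min\Bigl(1,\ \max_{i\le j}\,(m-i+1)p_i\Bigr).
\]
The pattern $x_j$ is declared significant when
$\tilde p^H_j\le\alpha$, that is, when
\begin{equation}
(m-i+1)p_i\le\alpha\quad\text{for all }i\le j.
\label{eq:holm}
\end{equation}

For $S\subseteq A(D)$ put
\[
b_D(S)=|S|\min_{x\in S}p_D(x),\qquad b_D(\emptyset)=\infty.
\]

\begin{definition}[minP-property]
The \emph{algorithm} has the minP-property if
\begin{equation}
\Pr\bigl(b_{D'}(A(D'))\le t\bigr)\le t\quad\text{for all }t\in[0,1].
\tag{M}\label{eq:M}
\end{equation}
The \emph{null patterns} have the minP-property if
\begin{equation}
\Pr\bigl(b_D(P_0)\le t\bigr)\le t\quad\text{for all }t\in[0,1].
\tag{M$_0$}\label{eq:M0}
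\end{equation}
\end{definition}

Condition \eqref{eq:M} is the one defined in \cite{HPG09}, and
\eqref{eq:M0} is the one used in its proof. They coincide under the
complete null hypothesis, where $D\sim\Pi_0$ and $P_0=A(D)$. The
corrected theorem is the following.

\begin{theorem}
\label{thm:main}
For every distribution of $D$, the Holm--Bonferroni test satisfies
\[
\Pr(V>0)\le\Pr\bigl(b_D(P_0)\le\alpha\bigr).
\]
In particular, if the null patterns have the minP-property, then the
FWER is at most $\alpha$.
\end{theorem}

The bound is an equality when the genuine patterns are clearly
significant (Proposition~\ref{prop:equal}), so in that case
\eqref{eq:M0} at $t=\alpha$ is also necessary.

Condition \eqref{eq:M} does not mention $D$. To use it, we must say how
the null patterns are related to $\Pi_0$. We say that they
\emph{come from randomized data} if $D$ and $D'\sim\Pi_0$ can be
defined on one probability space so that, almost surely,
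\begin{equation}
P_0\subseteq A(D')\quad\text{and}\quad f(x,D)=f(x,D')
\text{ for all }x\in P_0.
\label{eq:couple}
\end{equation}

\begin{theorem}
\label{thm:literal}
Assume \eqref{eq:M} and \eqref{eq:couple}.
\begin{itemize}
\item[(a)] If $|A(D')\setminus P_0|\le r$ almost surely, for a constant
$r$, then the Holm--Bonferroni test has FWER at most $(r+1)\alpha$.
\item[(b)] If $|A(D')|\le|A(D)|$ almost surely, then the Bonferroni
test, which declares $x$ significant when $m\,p_D(x)\le\alpha$, has
FWER at most $\alpha$.
\end{itemize}
\end{theorem}

The case $r=0$ of (a) is the theorem of \cite{HPG09}, with its original
assumption, in the model where the output consists of a complete null
output together with any number of genuine patterns. In general, that
theorem fails.

\begin{theorem}
\label{thm:counter}
For every $\alpha\in(0,1)$ and integer $k\ge2$ there are $A$, $f$,
$\Pi_0$, $T$ and a distribution of $D$ such that, for both choices of
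$p$-value,
\begin{itemize}
\item[(i)] $A$ always outputs $k$ patterns and satisfies \eqref{eq:M};
\item[(ii)] the joint distribution of $A(D)$ and $(f(x,D))_{x\in T}$ is
the same as under $\Pi_0$;
\item[(iii)] for each $x\in T$, the $p$-value $p_D(x)$ is uniform on
$(0,1)$ given that $x\in A(D)$;
\item[(iv)] the Holm--Bonferroni test has FWER
$k\alpha/(1+(k-1)\alpha)$.
\end{itemize}
\end{theorem}

The FWER in (iv) exceeds $\alpha$ already for $k=2$ and tends to one as
$k\to\infty$. The example also meets the assumptions of
Theorem~\ref{thm:literal}(a) with $r=k-1$. Letting $\alpha\to0$ shows
that the factor $r+1$ cannot be replaced by a smaller constant.

\section{Theory of multiple testing of mined patterns}
\label{sec:theory}

We begin with some terminology, then examine the minP-property and
construct the counterexample, and finish with the validity proofs. The
validity proofs do not depend on the first two subsections.

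\subsection{Weak and strong control}

A test controls the FWER \emph{weakly} if $\Pr(V>0)\le\alpha$ when all
null hypotheses are true, and \emph{strongly} if this holds whichever
of them are true. By \eqref{eq:holm}, some pattern is declared
significant exactly when $mp_1\le\alpha$. Thus \eqref{eq:M} is
equivalent to weak control at every level.

Randomization tests commonly pass from weak to strong control by
assuming \emph{subset pivotality} \cite{WY93}: the statistics of the
true null hypotheses have the same joint distribution as under the
complete null. Item (ii) of Theorem~\ref{thm:counter} shows that adding
this assumption to \eqref{eq:M} does not suffice here. Item (iii) shows
that it does not help to assume in addition that each null $p$-value is
valid.

\subsection{The minP-property of the algorithm}

We need the following observation, which is Lemma~1 of \cite{HPG09}.
We include its proof for completeness.

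\begin{lemma}
\label{lem:constant}
If $A$ always outputs $k$ patterns, then the two $p$-values coincide
and \eqref{eq:M} holds.
\end{lemma}

The lemma rests on a standard fact about tail probabilities.

\begin{proposition}
\label{prop:tail}
Let $Z$ be a real random variable and $H(s)=\Pr(Z\ge s)$. Then
$\Pr(H(Z)\le t)\le t$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The set $I=\{s:H(s)\le t\}$ is empty or an increasing union of
half-lines $[s_n,\infty)$ with $s_n\in I$. Each of these contains $Z$
with probability $H(s_n)\le t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
Both functions in Definition~\ref{def:p} equal $E\,N(s)/k$. Let
$Z=\max_{y\in A(D')}f(y,D')$. Then $kG(s)=E\,N(s)\ge\Pr(Z\ge s)=H(s)$,
so $b_{D'}(A(D'))=kG(Z)\ge H(Z)$. Apply Proposition~\ref{prop:tail}.
\end{proof}

In the counterexample, whenever a null pattern has a small $p$-value in
the output, all its companions are genuine. They use up the large
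multipliers in \eqref{eq:holm} and leave it uncorrected.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\mathcal P$ be the disjoint union of $T$ and $F$, where $|T|=k$
and $|F|=k-1$. A dataset consists of a label $J\in T\cup\{*\}$ and
numbers $u_x\in(0,1)$ for $x\in\mathcal P$. Put $f(x,D)=-u_x$ and
\[
A(D)=\begin{cases}T&\text{if }J=*,\\
\{J\}\cup F&\text{if }J\in T.\end{cases}
\]
Write $c=1+(k-1)\alpha$. Under $\Pi_0$, let $\Pr(J=*)=(1-\alpha)/c$ and
$\Pr(J=x)=\alpha/c$ for each $x\in T$. Given $J$, the numbers $u_x$ are
independent, and $u_x$ is uniform on
\[
(0,\alpha)\ \text{ if }x=J,\qquad
(\alpha,1)\ \text{ if }x\in T\text{ and }J=*,\qquad
(0,1)\ \text{ otherwise}.
\]
To obtain the observed dataset $D$, draw $D'\sim\Pi_0$ and multiply
$u_y$ by $\alpha/k$ for every $y\in F$.

Item (i) follows from Lemma~\ref{lem:constant}. Item (ii) holds because
$J$ and $(u_x)_{x\in T}$ are the same in $D$ and $D'$. For the same
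reason \eqref{eq:couple} holds, with $A(D')\setminus P_0\subseteq F$.

Next we compute $G$, working under $\Pi_0$. A pattern $x\in T$ is
output when $J=x$ or $J=*$. These two cases contribute the density
$1/c$ to $u_x$, on $(0,\alpha)$ and on $(\alpha,1)$ respectively. Hence
$u_x$ is uniform on $(0,1)$ given that $x$ is output. The same is true
of $x\in F$ by construction. For $t\in(0,1)$ we get
\[
E\,N(-t)=\sum_{x\in\mathcal P}t\,\Pr(x\in A(D'))=kt,
\]
so $G(-t)=t$. Therefore $p_D(x)=u_x$ in every dataset, and (iii)
follows from (ii).

Finally, run the test on $D$. If $J=*$, all output $p$-values exceed
$\alpha$ and nothing is declared significant. If $J\in T$, then $k-1$
of the output $p$-values are below $\alpha/k$ and all $k$ are below
$\alpha$. By \eqref{eq:holm} every output pattern is declared
significant, including the null pattern $J$. The FWER is thus
$\Pr(J\in T)=k\alpha/c$, which is (iv).
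\end{proof}

\subsection{Validity of the test}
\label{sec:validity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a null pattern $x_j$ is declared significant, and let
$x_i$ be the first null pattern in the list. Then $i\le j$ and
$P_0\subseteq\{x_i,\dots,x_m\}$, so \eqref{eq:holm} gives
\begin{equation}
b_D(P_0)=|P_0|\,p_i\le(m-i+1)\,p_i\le\alpha.
\label{eq:key}
\end{equation}
Hence $\Pr(V>0)\le\Pr(b_D(P_0)\le\alpha)$, which is at most $\alpha$
under \eqref{eq:M0}.
\end{proof}

The proof never uses Definition~\ref{def:p}. It therefore applies
unchanged to $p$-values computed from finitely many randomized
datasets.

For comparison, the proof in \cite{HPG09} sets aside the case
$m_0=|P_0|=0$, reduces to the null pattern $x'$ of least $p$-value,
introduces the number $m'$ of patterns whose $p$-value is at least
$p_D(x')$, and then passes to the complete null hypothesis $H_0^C$:
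\[
\Pr\bigl(m'p_D(x')\le\alpha\bigr)
\le\Pr\bigl(m_0\,p_D(x')\le\alpha\mid H_0^C\bigr)\le\alpha.
\]
Besides $m_0\le m'$, the reasoning is that the distribution of
$m_0\,p_D(x')=b_D(P_0)$ may be computed under $H_0^C$, and that the
minP-property applies to it there. Together these assert \eqref{eq:M0},
so Theorem~\ref{thm:main} covers every situation in which that
reasoning is sound. They do not follow from \eqref{eq:M}. If $P_0$ in
the middle term means all of $A(D')$, then the second inequality is
\eqref{eq:M}, and the first fails in the example of
Theorem~\ref{thm:counter}. If it means $A(D')\cap T$, then the first
holds in that example and the second fails.

\begin{proposition}
\label{prop:equal}
If almost surely $p_D(y)\le\alpha/m$ for all $y\in P_1$, then
$\Pr(V>0)=\Pr(b_D(P_0)\le\alpha)$.
\end{proposition}

\begin{proof}
Suppose that $b_D(P_0)\le\alpha$, and let $x_i$ be the first null
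pattern. For $l<i$ we have $x_l\in P_1$, so $(m-l+1)p_l\le\alpha$. If a
pattern of $P_1$ comes after $x_i$, then $p_i\le\alpha/m$; otherwise
$m-i+1=|P_0|$. In both cases $(m-i+1)p_i\le\alpha$, so $x_i$ is
declared significant. Theorem~\ref{thm:main} gives the reverse
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:literal}]
By \eqref{eq:couple}, every $x\in P_0$ lies in $A(D')$ and has
$p_D(x)=p_{D'}(x)$. If $V>0$, then $P_0$ is nonempty and
\[
b_{D'}(A(D'))\le|A(D')|\min_{x\in P_0}p_D(x).
\]
In (a) we have $|A(D')|\le|P_0|+r\le(r+1)|P_0|$, so the right-hand side
is at most $(r+1)\alpha$ by \eqref{eq:key}. In (b) it is at most
$m\min_{x\in P_0}p_D(x)\le\alpha$. Now apply \eqref{eq:M}, which holds
trivially for $t>1$.
\end{proof}

\section{Related work}
\label{sec:related}

We group the closest earlier work by the part of this paper to which it
relates.

\subsection{Proofs for a fixed family}

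Looking at the first true null hypothesis in the sorted list is the
classical way to analyse Holm's test \cite{Holm79}; see also Lehmann
and Romano \cite{LR05}. For a fixed family of valid $p$-values,
\eqref{eq:M0} is the union bound. Our proof of Theorem~\ref{thm:main}
is the rest of that argument, which is deterministic and so is not
affected by the family being random.

Other proofs go through closed testing \cite{Marcus76}, which
\cite{HPG09} names as its model, or through induction on the steps of
the test \cite{GS10,Hemerik26}. In \cite{GS10}, Goeman and Solari show
that a monotone sequential test needs error control only in the state
where exactly the false hypotheses have been rejected. Condition
\eqref{eq:M0} is their single-step condition for the present test.

\subsection{Methods for pooled and selected $p$-values}

In \cite{LBSR26}, Lee, Barber, Samworth and Ren study compound
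$p$-values, which are valid only on average over a fixed family. They
show that the Bonferroni test remains valid (Proposition~1) and that
Holm's test does not (Appendix~G.1). These are the closest results to
Theorems~\ref{thm:literal}(b) and~\ref{thm:counter}, and their
counterexample already uses false null hypotheses to exhaust the large
multipliers. With a fixed family, such an example needs a null
$p$-value that is invalid by itself. In Theorem~\ref{thm:counter} every
null $p$-value is uniform, and the failure comes from the selection.

In \cite{EPG18}, Ellis, Pecanka and Goeman keep the $p$-values below a
threshold, rescale them, and correct for the number kept. They prove
validity for independent $p$-values under a condition on the marginals,
and give a counterexample under negative dependence. That example lives
under the complete null, so it violates \eqref{eq:M}, whereas ours
satisfies it.

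Conditional selective inference, discussed in \cite{GS22}, uses
$p$-values that are valid given the whole selected set $A(D)$. This is
stronger than the validity in Theorem~\ref{thm:counter}(iii), and it
implies \eqref{eq:M0} by a conditional union bound.

\subsection{Resampling methods}

Westfall and Young \cite{WY93} calibrate the most extreme statistic
directly, and obtain strong control under subset pivotality.
H\"am\"al\"ainen and Webb \cite{HW17} survey this approach in pattern
discovery. They list under it a later paper of Hanhij\"arvi
\cite{Han11}, which has the same title as \cite{HPG09}. We have not
examined that paper, and our correction concerns \cite{HPG09} only.

\section{Synthetic data}
\label{sec:synthetic}

The failure is not confined to contrived algorithms. Consider
Example~\ref{ex:top}, where \eqref{eq:M} holds by
Lemma~\ref{lem:constant}. In \cite{HPG09} the algorithm $\max_{10}$ was
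run only under the complete null. We add $\theta>0$ to nine of the 100
coordinates, and bound the FWER by calculation rather than simulation.

Let $\Phi$ be the standard normal distribution function and
$u_x=1-\Phi(D_x)$. Since $E\,N(s)\le100(1-\Phi(s))$, we have
$p_D(x)\le10u_x$. Let $K$ be the number of shifted coordinates with
$u_x\le\alpha/100$. It is binomial with parameters $9$ and
\[
q=\Phi\bigl(\theta-\Phi^{-1}(1-\alpha/100)\bigr).
\]
The largest of the 91 null coordinates is always output, say as $x_j$,
and $u^*=u_{x_j}$ is the minimum of 91 independent uniform variables,
independent of $K$.

Suppose that $10(10-K)u^*\le\alpha$. For $i\le K$ we have
$p_i\le\alpha/10$, and for $K<i\le j$ we have
$(11-i)p_i\le(10-K)\cdot10u^*\le\alpha$. By \eqref{eq:holm}, $x_j$ is
then a false positive. Hence
\[
\Pr(V>0)\ge E\,g(K),\qquad
g(K)=1-\Bigl(1-\frac{\alpha}{10(10-K)}\Bigr)^{91}.
\]

Take $\alpha=0.05$ and $\theta=4$, the shift used in the power
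experiment of \cite{HPG09}. Then $q>\Phi(0.709)>0.76$. Since $g$ is
increasing, replacing $q$ by $0.76$ can only lower the bound. Keeping
the terms $K=7,8,9$ and rounding down gives
\[
\Pr(V>0)\ge0.30\cdot0.14+0.24\cdot0.20+0.084\cdot0.36>0.12.
\]
As $\theta\to\infty$, the bound $E\,g(K)$ tends to
$1-0.995^{91}>0.36$.

The Bonferroni test remains valid here. Let $D'$ be $D$ with the shift
removed. A null coordinate among the ten largest of $D$ is among the
ten largest of $D'$, so \eqref{eq:couple} holds and
Theorem~\ref{thm:literal}(b) applies.

\section{Discussion and conclusions}
\label{sec:conclusion}

The validity of the Holm--Bonferroni test on mined patterns comes down
to inequality \eqref{eq:key}: a false positive forces a rejection by
the Bonferroni test applied to the null patterns alone. If those
patterns have the minP-property, the FWER is controlled, with no
further assumption on the algorithm, the data or the dependence between
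patterns.

The minP-property of the algorithm, which is what can be checked on
randomized datasets, gives only weak control by itself. When the null
patterns come from randomized data, it bounds the FWER by
$(r+1)\alpha$, where $r$ limits how many patterns of the null output
are lost or become genuine. This factor is sharp. If $r$ is unknown but
genuine structure cannot shrink the output, the Bonferroni test keeps
the level $\alpha$.

\end{document}
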